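\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[round,comma]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\pr}{\textup{pr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}

\title{The dimension of extremal dependence on a hyperplane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Profile random vectors place the extremal dependence of $d$ variables on the hyperplane $\one^\perp$. We ask how many dimensions of this hyperplane are needed to reproduce the whole $d$-variate extreme value distribution within Kolmogorov distance $\eps$. If the tail correlations of each variable sum to at most $K$, then $10K^2/\eps$ dimensions suffice for every $d$, and this order is optimal in both $K$ and $\eps$. An angular measure with the same accuracy must span a number of dimensions of order at least $d/K$. For a continuous mixed moving maxima field, a bounded dimension suffices for all sets of sites. A polylogarithmic dimension suffices for all H\"usler--Reiss models and all models with independent generators, while a general tail can require order $d$. We also show that the leading principal components can span a sufficient subspace even when orthogonal projection needs almost all of them.
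\end{abstract}

\section{Introduction}

Let $\mathbf{X}=(X_1,\ldots,X_d)$ have $\text{Exp}(1)$ marginals and stable tail dependence function
\begin{equation}\label{eq:stdf}
\ell(\bx)=\lim_{r\to\infty}e^r\,\pr\left(X_j>r-\log x_j\text{ for some }j\right),\quad \bx\in[0,\infty)^d .
\end{equation}
When $d$ is large, one would like to replace $\ell$ by a model of low dimension. Such a model can be sought in two geometries.
\begin{enumerate}
\item {\bf On the sphere}: Move to Pareto marginals and look for a small linear subspace that carries the angular component. This is the aim of \cite{DS2021} and, with great subspheres, of \cite{QZ2026}. For related decompositions and factor models, see \cite{CT2019}, \cite{RJ2024} and \cite{BB2026}.
\item {\bf On the hyperplane}: For asymptotically dependent variables, \cite{W2024} showed that $\mathbf{X}-r\one$ given $\bar X>r$ converges to $E\one+\bU$. Here $E$ is an $\text{Exp}(1)$ variable, independent of the {\it profile random vector} $\bU\in\one^\perp$. She proposed to reduce the dimension of $\bU$ by principal component analysis.
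\end{enumerate}

The available guarantees are mostly stated in terms of a reconstruction error. They do not say how large a dimension is needed to retain the tail probabilities \eqref{eq:stdf}, or whether the choice of geometry matters.

This paper answers both questions. Let $p_\eps(\ell)$ be the smallest dimension of a profile random vector that reproduces $\ell(\bx)$ with relative error $\eps$ for all $\bx$ simultaneously. Up to a constant factor in $\eps$, this is approximation of the $d$-variate extreme value distribution in Kolmogorov distance. Let
$$
\kappa(\ell)=\max_i\sum_{j=1}^d\chi_{ij},\qquad \chi_{ij}=\lim_{r\to\infty}\pr(X_j>r\mid X_i>r).
$$
The $i$th sum is the expected number of extreme components given that the $i$th is extreme. Our main result is that, for $K\ge3$ and $\eps\le1/200$,
\begin{equation}\label{eq:main}
c\,\frac{K^2}{\eps}-2\ \le\ \sup_{d}\ \sup_{\ell:\ \kappa(\ell)\le K}p_\eps(\ell)\ \le\ 10\,\frac{K^2}{\eps},
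\end{equation}
where $c>0$ is universal. A condition on pairs thus makes the whole joint tail approximately finite-dimensional, however many variables there are. On the sphere the opposite holds: every such tail needs at least $(1-\eps)d/K$ dimensions.

We extend the result in two directions in which $\kappa$ is unbounded. The first covers continuous mixed moving maxima fields, observed at sites that may be both dense and widely spread. The second covers sums of a low-dimensional factor, an arbitrary Gaussian vector and arbitrary independent noise. This class contains the H\"usler--Reiss, logistic and Dirichlet families, and a power of $\log d$ additional dimensions suffices for it. Some restriction is necessary, since $p_\eps(\ell)$ can be of order $d$. All results concern the limit model, and estimation is not considered.

\subsection*{Notation}

Vectors are in bold, and products, powers and exponentials of vectors act on each component. We write $\bar x$ for the mean of the entries of $\bx$, $\|\bx\|_1$ for the sum of their absolute values, and $|\bx|$ for the Euclidean norm. The hyperplane $\one^\perp$ consists of the vectors with $\bar x=0$. Throughout, $d\ge2$ and $0<\eps<1$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

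\section{Background on tail dependence functions}\label{sec:background}

The limit \eqref{eq:stdf} determines the extreme value distribution $\exp\{-\ell(e^{-\mathbf{z}})\}$ of $\mathbf{X}$. It can be written as $\ell(\bx)=\E\max(\bx\bW)$ for a {\it generator} $\bW\ge\mathbf0$ with $\E\bW=\one$, and every such $\bW$ defines a stable tail dependence function; see \cite{dHF2006} and \cite{S2012}. We have
$$
\max(\bx)\le\ell(\bx)\le\|\bx\|_1,\qquad \chi_{ij}=\E\min(W_i,W_j).
$$
More generally, let $\bW\ge\mathbf0$ be defined on a $\sigma$-finite measure space, with $0<\int W_j\,d\mu<\infty$. Put
$$
\ell[\bW](\bx)=\int\max_j\frac{x_jW_j}{\int W_j\,d\mu}\,d\mu .
$$
This is unchanged if we discard $\{\bW=\mathbf0\}$, or if we divide $\bW$ and multiply $\mu$ by the same positive function. So $\ell[\bW]$ is a stable tail dependence function, and we can always take $\mu$ to be a probability measure and $\bW\ne\mathbf0$.

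For a random vector $\bY\in\R^d$ with $\E e^{\max(\bY)}<\infty$, write $\ell_{\bY}=\ell[e^{\bY}]$. Let $\dim(\bY)$ be the dimension of the affine hull of its support. The profile random vectors of \cite{W2024} are exactly those $\bY$ that lie in $\one^\perp$. For such a vector $\bU$, the function $\ell_{\bU}$ describes the tail of $E\one+\bU$ after marginal standardization.

\begin{definition}
We say that $\tilde\ell$ is an $\eps$-approximation of $\ell$ if $|\tilde\ell(\bx)-\ell(\bx)|\le\eps\,\ell(\bx)$ for all $\bx\in[0,\infty)^d$. The profile dimension $p_\eps(\ell)$ is the least $\dim(\bU)$ over the profile random vectors $\bU$ for which $\ell_{\bU}$ is an $\eps$-approximation of $\ell$.
\end{definition}

Adding a small constant to a generator makes it positive. By the next lemma, $p_\eps(\ell)\le d-1$ therefore holds for every $\ell$, with or without asymptotic dependence.

An $\eps$-approximation with $\eps\le1/2$ satisfies $\sup|e^{-\tilde\ell}-e^{-\ell}|\le\eps$. Conversely, if this Kolmogorov distance is at most $\eps\le1/20$, then scaling $\bx$ to have $\ell(\bx)=1$ shows that $\tilde\ell$ is a $3\eps$-approximation. See \cite{H2025} for other bounds on this distance.

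\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] Let $\bU$ be distributed as $\bY-\bar Y\one$ under the probability measure with density proportional to $e^{\bar Y}$. Then $\bU$ is a profile random vector, $\ell_{\bU}=\ell_{\bY}$ and $\dim(\bU)\le\dim(\bY)$.
\item[(ii)] If $\ell_{\bY'}$ is an $\eps$-approximation of $\ell_{\bY}$ and $\mathbf{V}$ is independent of $\bY$ and $\bY'$, with $\E e^{\max(\mathbf V)}<\infty$, then $\ell_{\bY'+\mathbf{V}}$ is an $\eps$-approximation of $\ell_{\bY+\mathbf{V}}$.
\item[(iii)] If $\bW$ is a generator of $\ell$, $\bW'\ge\mathbf 0$ and $\E|W_j-W_j'|\le\delta<1$ for all $j$, then $|\ell[\bW'](\bx)-\ell(\bx)|\le2\delta\|\bx\|_1$.
\end{enumerate}
\end{lemma}

\section{Profile dimension under short-range dependence}\label{sec:short}

\subsection{A bound that does not depend on the number of variables}

Fix distinct real numbers $t_1,\ldots,t_d$ and let
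$$
\mathcal{P}_p=\one^\perp\cap\{(P(t_1),\ldots,P(t_d)):P\text{ is a polynomial of degree at most }p\}.
$$
This subspace has dimension at most $p$.

\begin{theorem}\label{thm:upper}
Let $\kappa(\ell)\le K$ and $q=\lceil4K^2/\eps\rceil$. There is a profile random vector $\bU\in\mathcal{P}_{2q}$ such that $\ell_{\bU}$ is an $\eps$-approximation of $\ell$. In particular, $p_\eps(\ell)\le10K^2/\eps$.
\end{theorem}

The construction is explicit. In each extreme event, keep the $q$ largest components and pass a polynomial through their logarithms, chosen so that it is low at all other indices. The subspace does not depend on $\ell$. For a stationary series or lattice field with summable tail correlations, the same $K$ serves for every finite set of indices.

\begin{remark}
The polynomial device is the neighbourliness of cyclic polytopes \citep{G1963}. It has been used for sparse sign patterns \citep{AFR1985}, supports in exponential families \citep{RKA2011}, graphs of bounded degree \citep{CMST2020} and softmax models \citep{ZLL2026}. Here no exact sparsity is assumed, and the error is relative and uniform over all tail probabilities \eqref{eq:stdf}.
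\end{remark}

The polynomials can take very large negative values. At the cost of a factor $\log d$, this can be avoided, and most subspaces work.

\begin{proposition}\label{prop:random}
Let $q=\lceil4K^2/\eps\rceil$ and $p\ge Cq\log d$. Let $\mathcal{V}$ be spanned by $p$ independent standard Gaussian vectors on $\one^\perp$. With probability at least $1-2e^{-cp}$, every $\ell$ with $\kappa(\ell)\le K$ has an $\eps$-approximation $\ell_{\bU}$ with $\bU\in\mathcal{V}$ and $\max(\bU)-\min(\bU)\le3\log(qd)$.
\end{proposition}

A logarithmic range is unavoidable. A range of $\rho$ gives $\ell_{\bU}(\one)\le e^{2\rho}$, whereas $\ell(\one)\ge d/K$ by \eqref{eq:lowerell} below.

\subsection{Optimality}

The two factors $K$ in Theorem~\ref{thm:upper} have different origins. Keeping $q$ components loses at most a fraction $K/q$ of each marginal. This loss is then compared with $\ell(\bx)$, which can be $K$ times smaller than $\|\bx\|_1$. The next theorem shows that no choice of subspace or of distribution on it avoids either factor.

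\begin{theorem}\label{thm:lower}
Let $\eps\le1/200$.
\begin{enumerate}
\item[(i)] For $K\ge3$ and $d\ge K^3/\eps$, there is a $d$-variate $\ell$ with $\kappa(\ell)\le K$ and $p_\eps(\ell)\ge cK^2/\eps-2$.
\item[(ii)] For every $d$, there is a $d$-variate $\ell$ with $p_\eps(\ell)\ge d/100-3$.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:upper}, this gives \eqref{eq:main}. The proof stores an arbitrary binary matrix with about $K^2/\eps$ rows and columns in a tail with $\kappa\le K$. Any approximating profile of dimension $p$ returns most of this matrix as the signs of a matrix of rank at most $p+2$.

\subsection{Spatial extremes}

If a continuous field is observed at increasingly dense sites, then $\kappa$ diverges. The profile dimension can still stay bounded. Let $f:\R^\nu\to[0,\infty)$ be a random continuous function with
\begin{equation}\label{eq:m3}
\E\int f(t)\,dt=1,\qquad \E\int\sup_{u\in[0,1]^\nu}f(t+u)\,dt<\infty .
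\end{equation}
At the sites $S=\{s_1,\ldots,s_d\}$, the mixed moving maxima field with shape $f$ has stable tail dependence function
$$
\ell_S(\bx)=\E\int\max_jx_jf(s_j-t)\,dt .
$$
The second condition in \eqref{eq:m3} says that the supremum of the field over a cube is finite. Examples are the Smith model and the Brown--Resnick fields with power variograms \citep{KSH2009}.

\begin{theorem}\label{thm:field}
Under \eqref{eq:m3}, $\sup_Sp_\eps(\ell_S)<\infty$ for every $\eps$, where $S$ ranges over all finite subsets of $\R^\nu$.
\end{theorem}

\section{Principal component analysis}\label{sec:pca}

We first compare the two geometries. The angular component spans the same linear subspace as any generator. A trace argument bounds the dimension of this subspace by the extremal coefficient from below.

\begin{proposition}\label{prop:sphere}
Suppose that an $\eps$-approximation of $\ell$ has a generator in a linear subspace of dimension $p$. Then
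$$
p\ge(1-\eps)\,\ell(\one)\ge(1-\eps)\,d/\kappa(\ell).
$$
In particular, this holds for every approximating max-linear model with $p$ factors.
\end{proposition}

The angular dimension must therefore grow with the number of extremal clusters, while the profile dimension is controlled by their size. \cite{EI2021} treat low dimension and small groups of simultaneous extremes as separate kinds of sparsity. On the hyperplane, the second implies the first. Proposition~\ref{prop:sphere} does not cover reconstructions that apply a nonlinear map after projection, as in \cite{CT2019}.

Principal component analysis of $\bU$ has two steps: it selects a subspace, and it projects onto that subspace orthogonally. The following example, the process of Brown and Resnick at integer times, separates them.

\begin{proposition}\label{prop:pca}
Let $\bU$ be the profile random vector of the H\"usler--Reiss model with variogram $\Gamma_{ij}=|i-j|$. Let $\Pi_p$ be the orthogonal projection onto its first $p\le d-1$ principal components.
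\begin{enumerate}
\item[(i)] If $p\ge2\lceil324/\eps\rceil$, then some profile random vector in the range of $\Pi_p$ gives an $\eps$-approximation of $\ell_{\bU}$.
\item[(ii)] If $\Pi_p\bU$ gives an $\eps$-approximation of $\ell_{\bU}$, then $p\ge(1-8\eps)(d-1)$.
\end{enumerate}
\end{proposition}

Here a bounded number of principal directions is sufficient, but the usual scores are not. Least squares gives equal weight to all coordinates of an extreme event, although the tail probabilities depend almost entirely on its few largest ones.

\section{Gaussian profiles and independent noise}\label{sec:models}

In many parametric families all pairs of variables are appreciably dependent, so $\kappa$ is of order $d$. The H\"usler--Reiss model is $\ell_{\mathbf{G}}$ for a Gaussian vector $\mathbf{G}$. The logistic, negative logistic and Dirichlet models are $\ell_{\mathbf{V}}$, where $e^{\mathbf{V}}$ has independent Fr\'echet, Weibull and gamma components, respectively. The linear structure of the hyperplane lets us treat these together.

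\begin{theorem}\label{thm:long}
Let $\bY=\mathbf{F}+\mathbf{G}+\mathbf{V}$ have independent summands and $\E e^{\max(\bY)}<\infty$. Suppose that $\mathbf{G}$ is Gaussian with any covariance matrix and that $\mathbf{V}$ has independent components with any distributions. Then
$$
p_\eps(\ell_{\bY})\le\dim(\mathbf{F})+C\eps^{-5}(\log d)^6 .
$$
Moreover, every H\"usler--Reiss model has an $\eps$-approximation that is a H\"usler--Reiss model of rank at most $C\eps^{-2}(\log d)^3$.
\end{theorem}

No decay of eigenvalues is required. The profile of the logistic model with parameter $\alpha\in(0,1)$ has $d-1$ equal positive eigenvalues. Since $\ell(\one)=d^\alpha$, this model needs $(1-\eps)d^\alpha$ dimensions on the sphere.

We do not claim that the exponents in Theorem~\ref{thm:long} are optimal. Unlike in Section~\ref{sec:short}, however, some growth in $d$ is necessary.

\begin{proposition}\label{prop:log}
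Let $V_1,V_2,\ldots$ be independent with a common non-degenerate distribution and $\E e^{V_1}<\infty$. There are $\eps_0,c_0>0$, depending only on this distribution, such that $p_{\eps_0}(\ell_{(V_1,\ldots,V_d)})\ge c_0\log d-2$ for all $d\ge3$.
\end{proposition}

\appendix

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
For (i), $\E\max(\bx e^{\bU})=\E\max(\bx e^{\bY})/\E e^{\bar Y}$ for all $\bx$, and the constant cancels on standardization. The support of $\bU$ lies in a linear image of the affine hull of the support of $\bY$.

For (ii), conditioning on $\mathbf{V}$ gives $\ell_{\bY+\mathbf{V}}(\bx)=\E\,\ell_{\bY}(\bx e^{\mathbf{V}}/\E e^{\mathbf{V}})$, and likewise for $\bY'$.

For (iii), $\E|W_j-W_j'/\E W_j'|\le\delta+|1-\E W_j'|\le2\delta$. The difference of two maxima is at most the sum of the absolute differences of their terms.
\end{proof}

\begin{lemma}\label{lem:poly}
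Let $\mathbf{w}\ge\mathbf0$ have between $1$ and $q$ positive entries, and let $\eta>0$. There is a polynomial $P$ of degree at most $2q$, measurable in $(\mathbf{w},\eta)$, with $e^{P(t_j)}=w_j$ if $w_j>0$ and $e^{P(t_j)}\le\eta$ otherwise.
\end{lemma}

\begin{proof}
Let $I=\{i:w_i>0\}$ and let $P_0$ be the Lagrange polynomial with $P_0(t_i)=\log w_i$ for $i\in I$. Take $P(t)=P_0(t)-M\prod_{i\in I}(t-t_i)^2$, where $M$ is the least positive integer that gives the required inequalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\bW\ne\mathbf0$ be a generator and put $N(t)=\sum_j1\{t<x_jW_j\}$ for $t>0$. Then
$$
\E\int N\,dt=\|\bx\|_1,\qquad \E\int1\{N>0\}\,dt=\ell(\bx),
$$
and
$$
\E\int N^2dt=\sum_{i,j}\E\min(x_iW_i,x_jW_j)\le\sum_{i,j}\max(x_i,x_j)\chi_{ij}.
$$
The last sum is at most $2K\|\bx\|_1$, and at most $Kd$ if $\bx=\one$. The Cauchy--Schwarz inequality gives
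\begin{equation}\label{eq:lowerell}
\ell(\bx)\ge\frac{\|\bx\|_1}{2K},\qquad\ell(\one)\ge\frac dK .
\end{equation}

Let $I$ index the $\min(q,d)$ largest components of $\bW$, with ties broken by index. If $j\notin I$, then $\min(W_i,W_j)=W_j$ for at least $q$ indices $i\ne j$. Hence
\begin{equation}\label{eq:trunc}
\E[W_j1\{j\notin I\}]\le\frac1q\sum_{i\ne j}\chi_{ij}\le\frac{K-1}{q}.
\end{equation}
Apply Lemma~\ref{lem:poly} to $(W_j1\{j\in I\})_j$ with $\eta=\max(\bW)/(qd)$, and put $Y_j=P(t_j)$. Then
\begin{equation}\label{eq:couple}
|e^{Y_j}-W_j|\le W_j1\{j\notin I\}+\max(\bW)/(qd).
\end{equation}
Since $\E\max(\bW)\le d$, \eqref{eq:trunc} gives $\E|e^{Y_j}-W_j|\le K/q$. By Lemma~\ref{lem:basic}(iii) and \eqref{eq:lowerell},
$$
|\ell_{\bY}(\bx)-\ell(\bx)|\le\frac{2K}{q}\|\bx\|_1\le\frac{4K^2}{q}\,\ell(\bx)\le\eps\,\ell(\bx).
$$
Finally, $\bY-\bar Y\one\in\mathcal{P}_{2q}$, so Lemma~\ref{lem:basic}(i) provides $\bU$.
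\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
Realize $\mathcal{V}$ as the projection onto $\one^\perp$ of the row space of a $p\times d$ matrix $A$ with independent $N(0,1/p)$ entries. We need the following property. For any $I$ with $|I|\le q$, any values $(z_i)_{i\in I}$ extend to a vector $\mathbf{z}$ in the row space with
\begin{equation}\label{eq:dual}
|z_j|\le\tfrac12\max_{i\in I}|z_i|,\quad j\notin I .
\end{equation}
If $3q>d$, then $p\ge d$ and this is trivial. Otherwise, with probability at least $1-2e^{-cp}$, we have $\frac34|\mathbf{v}|^2\le|A\mathbf{v}|^2\le\frac54|\mathbf{v}|^2$ for all $\mathbf{v}$ with at most $3q$ nonzero entries \citep{BDDW2008}. For such $A$, Lemma~2.2 of \cite{CT2005} gives an extension with $|z_j|\le(\sum_{i\in I}z_i^2)^{1/2}/(2\sqrt q)$ outside $I$. This implies \eqref{eq:dual}. The extension of least norm subject to \eqref{eq:dual} is a measurable choice.

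Take $\bW$ and $I$ as in the previous proof, and put $\Lambda=\log(qd)$. Extend the values
$$
z_i=2\Lambda+\max[\log\{W_i/\max(\bW)\},-\Lambda]\in[\Lambda,2\Lambda],\quad i\in I,
$$
and let $Y_j=z_j-2\Lambda+\log\max(\bW)$. Then \eqref{eq:couple} holds and $\max(\bY)-\min(\bY)\le3\Lambda$. The rest of the previous proof applies.
\end{proof}

The lower bounds use the following representation. Let $\bU$ be a profile random vector of dimension $p$. Let $\tilde\mu$ be the product of its law with Lebesgue measure on $(0,\infty)$, and put
$$
H_j(x)=\{(\mathbf{u},t):u_j+\log(x/\E e^{U_j})-\log t>0\},\qquad H_j(0)=\emptyset .
$$
These sets are half-spaces in the $p+1$ coordinates $(\mathbf{u},\log t)$, and
\begin{equation}\label{eq:half}
\tilde\mu\{H_j(x)\}=x,\qquad\ell_{\bU}(\bx)=\tilde\mu\Big\{\bigcup_jH_j(x_j)\Big\}.
\end{equation}
We also need a robust form of the counting argument of \cite{AFR1985}; compare \cite{AW2017}.

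\begin{lemma}\label{lem:rigid}
For every $n$ there is $B\in\{0,1\}^{n\times n}$ with the following property. If a real matrix $M$ has no zero entries and $1\{M_{ra}>0\}\ne B_{ra}$ for at most $n^2/10$ pairs $(r,a)$, then $M$ has rank greater than $n/50$.
\end{lemma}

\begin{proof}
We may assume $k=\lfloor n/50\rfloor\ge1$. By \cite{W1968}, $N$ real polynomials of degree at most $D$ in $v\le N$ variables have at most $(4eDN/v)^v$ sign patterns without zeros. The entries of a matrix of rank at most $k$ are $n^2$ quadratic polynomials in $2nk$ variables. Such matrices thus have at most $(4en/k)^{2nk}\le(200e)^{n^2/25}\le2^{0.37n^2}$ patterns. By the entropy bound for binomial sums, at most $2^{0.47n^2}$ binary matrices lie within Hamming distance $n^2/10$ of a given pattern. The product of these bounds is less than $2^{n^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
{\it The model.} Fix integers $m,n\ge1$ and a number $\Lambda>0$ such that
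\begin{equation}\label{eq:cond}
\eps(\Lambda+mn)\le\Delta:=mn/100 .
\end{equation}
Let $B$ be as in Lemma~\ref{lem:rigid}. Let $\mu$ give mass $1$ to each of the points $(k,a)$, $k\le m$, $a\le n$, and mass $\Lambda$ to each of $n$ further points $o_1,\ldots,o_n$. Consider the $2mn$ sets
$$
A_{ka}=\{(k,a)\},\qquad G_{rk}=\{o_r\}\cup\{(k,a):B_{ra}=1\}.
$$
To each set $D$ in this list attach a variable with $W_D=1_D$, and let $\ell=\ell[\bW]$. If $d>2mn$, append asymptotically independent variables. We claim that
\begin{equation}\label{eq:claim}
p_\eps(\ell)>n/50-2 .
\end{equation}

{\it Transfer to the approximation.} Let $\ell_{\bU}$ be an $\eps$-approximation with $\dim(\bU)=p$, and put $\tilde D=H_D\{\mu(D)\}$. Given a subfamily of the sets, take $x_D=\mu(D)$ on it and $x_D=0$ elsewhere. Then $\ell(\bx)=\mu(\bigcup D)$, while $\ell_{\bU}(\bx)=\tilde\mu(\bigcup\tilde D)$ by \eqref{eq:half}. If the subfamily involves at most one value of $r$, then \eqref{eq:cond} gives
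\begin{equation}\label{eq:union}
\Big|\tilde\mu\Big(\bigcup\tilde D\Big)-\mu\Big(\bigcup D\Big)\Big|\le\Delta .
\end{equation}

Fix $r$ and $I\subseteq\{1,\ldots,m\}$, and put $\tilde G=\tilde G_{rI}=\bigcup_{k\in I}\tilde G_{rk}$. Let $P=\{(k,a):k\in I,\ B_{ra}=1\}$ and let $N$ contain all other pairs $(k,a)$. Write $\tilde A_P$ and $\tilde A_N$ for the corresponding unions of the sets $\tilde A_{ka}$. In the original space, $\bigcup_{k\in I}G_{rk}$ contains $P$ and is disjoint from $N$. Hence \eqref{eq:union} yields
$$
\tilde\mu(\tilde A_P\setminus\tilde G)\le2\Delta,\qquad\tilde\mu(\tilde A_P)\ge|P|-\Delta,\qquad\tilde\mu(\tilde A_N\setminus\tilde G)\ge|N|-2\Delta .
$$
Each $\tilde A_{ka}$ has mass one, so
\begin{align*}
\sum_{(k,a)\in P}\tilde\mu(\tilde A_{ka}\setminus\tilde G)&\le\tilde\mu(\tilde A_P\setminus\tilde G)+|P|-\tilde\mu(\tilde A_P)\le3\Delta,\\
\sum_{(k,a)\in N}\tilde\mu(\tilde A_{ka}\cap\tilde G)&\le|N|-\tilde\mu(\tilde A_N\setminus\tilde G)\le2\Delta .
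\end{align*}

{\it Recovering the matrix.} Draw a point $\omega_{ka}$ from the restriction of $\tilde\mu$ to each $\tilde A_{ka}$. For each $r$ and $I$, the expected number of pairs $(k,a)$ with
\begin{equation}\label{eq:mis}
1\{\omega_{ka}\in\tilde G_{rI}\}\ne1\{k\in I\}B_{ra}
\end{equation}
is at most $5\Delta$. Call $(r,k,a)$ wrong if $1\{\omega_{ka}\in\tilde G_{rk}\}\ne B_{ra}$.

A wrong triple satisfies \eqref{eq:mis} for at least half of all sets $I$. If $B_{ra}=0$, it does so whenever $k\in I$. If $B_{ra}=1$, adding or removing $k$ changes the right side of \eqref{eq:mis} but not the left. The expected number of wrong triples is therefore at most $10\Delta n=mn^2/10$. For some $k$, the expected number of wrong pairs $(r,a)$ is then at most $n^2/10$.

Fix this $k$. Write $\omega_{ka}=(\mathbf{u}_a,\tau_a)$, and let $j(r)$ be the variable attached to $G_{rk}$. Then $\omega_{ka}\in\tilde G_{rk}$ exactly when
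$$
M_{ra}:=u_{a,j(r)}+\log\{\mu(G_{rk})/\E e^{U_{j(r)}}\}-\log\tau_a>0 .
$$
The vectors $\mathbf{u}_a$ lie in an affine space of dimension $p$, whose offset can be absorbed in the second term. So $M$ has rank at most $p+2$. Almost surely it has no zero entries, because $\tau_a$ has a density given $\mathbf{u}_a$. Lemma~\ref{lem:rigid}, applied to a realization with at most $n^2/10$ wrong pairs, proves \eqref{eq:claim}.

{\it Choice of parameters.} For (ii), take $m=\Lambda=1$ and $n=\lfloor d/2\rfloor$. For (i), take
$$
m=\lfloor K/3\rfloor,\qquad n=\lfloor m^2/(200\eps)\rfloor\ge m,\qquad\Lambda=n^2/m .
$$
Then $2mn\le K^3/\eps$ and $n\ge cK^2/\eps$. Condition \eqref{eq:cond} holds because $\eps(\Lambda+mn)=mn(\eps n/m^2+\eps)$.

It remains to bound $\kappa$. The tail correlation of the variables attached to $D$ and $D'$ is $\mu(D\cap D')/\max\{\mu(D),\mu(D')\}$. For $A_{ka}$, these sum to at most $1+n/\Lambda\le2$. For $G_{rk}$, the sets $G_{rk'}$ contribute at most $m$, the other sets $G_{r'k}$ at most $n^2/\Lambda=m$, and the singletons at most $n/\Lambda\le1$. All remaining sets are disjoint from $G_{rk}$. Thus $\kappa(\ell)\le2m+1\le K$.
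\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:field}]
Partition $\R^\nu$ into the cubes $z+[0,1)^\nu$, $z\in\mathbb{Z}^\nu$. In each occupied cube select a site with the largest $x_j$, and let $\|\bx\|_*$ be the sum of these values.

By continuity of $f$, there are a fixed cube $D$ of side $b<1$ and numbers $a,\pi_0>0$ such that $f\ge a$ on $D$ with probability $\pi_0$. A translate of $D$ contains at most $2^\nu$ selected sites. Consequently, for every $S$,
\begin{equation}\label{eq:amalgam}
\ell_S(\bx)\ge\pi_0\,a\,(b/2)^\nu\,\|\bx\|_* .
\end{equation}

Let $1/h$ be a positive integer, and let $[s]$ denote $s$ rounded down to $h\mathbb{Z}^\nu$. Let $f_R$ equal $f$ on $[-R,R]^\nu$ and zero elsewhere. Put
$$
g(t)=\sup\{|f(t+u)-f_R(t+u')|:u,u'\in[0,1]^\nu,\ \|u-u'\|_\infty\le h\}.
$$
By \eqref{eq:m3} and dominated convergence, $\eta:=\E\int g(t)\,dt\to0$ as $h\to0$ and $R\to\infty$. Let $W_j'=f_R([s_j]-t)$, a function of $(f,t)$. If $s_j$ lies in the cube with corner $z$, then $|W_j'-f(s_j-t)|\le g(z-t)$. Therefore
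$$
\Big|\E\int\max(\bx\bW')\,dt-\ell_S(\bx)\Big|\le\eta\|\bx\|_*,\qquad\Big|\E\int W_j'\,dt-1\Big|\le\eta .
$$
By \eqref{eq:amalgam}, we can choose $h$ and $R$, independently of $S$, so that $\ell[\bW']$ is an $\eps/2$-approximation of $\ell_S$.

Sites with the same grid point have identical components in $\bW'$. For each $(f,t)$, at most $q=\lceil2R/h+1\rceil^\nu$ grid points carry a nonzero value. Pass to a probability measure as in Section~\ref{sec:background}, apply Lemma~\ref{lem:poly} to the distinct grid points, and repeat coordinates for sites that share one. The tolerance in that lemma is arbitrary. Parts (i) and (iii) of Lemma~\ref{lem:basic} therefore give profiles of dimension at most $2q$ that approximate $\ell[\bW']$ arbitrarily well. Hence $p_\eps(\ell_S)\le2q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sphere}]
Let $\bW$ be the generator of the approximation $\tilde\ell$, and let $J$ be the first index of a largest component. The matrix with entries $\E[W_i1\{J=j\}]$ is stochastic and has trace $\tilde\ell(\one)$. Its columns lie in the given subspace. It thus has at most $p$ nonzero eigenvalues, each of modulus at most one, so $\tilde\ell(\one)\le p$. Now use \eqref{eq:lowerell}.
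\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pca}]
The vector $\bU$ is Gaussian with variogram $\Gamma$ \citep{W2024}. Let $D$ be the $(d-1)\times d$ matrix of successive differences. Then $D\bU$ has identity covariance matrix, so the covariance matrix of $\bU$ is the pseudo-inverse of the path Laplacian $D^TD$. On $\one^\perp$, this Laplacian has eigenvectors $[\cos\{\pi k(j-1/2)/d\}]_j$ with increasing eigenvalues $4\sin^2\{\pi k/(2d)\}$, $k=1,\ldots,d-1$. Since $\cos k\theta$ is a polynomial of degree $k$ in $\cos\theta$, the range of $\Pi_p$ is $\mathcal{P}_p$ for $t_j=\cos\{\pi(j-1/2)/d\}$.

Let $Z$ be standard normal with distribution function $\Phi$. A H\"usler--Reiss pair with variogram value $\gamma$ has extremal coefficient $2\Phi(\sqrt\gamma/2)$ and tail correlation $\pr(4Z^2>\gamma)$. Hence $\kappa\le1+2\sum_{h\ge1}\pr(4Z^2>h)\le9$, and (i) follows from Theorem~\ref{thm:upper}.

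By the spectral decomposition above, the variances of the entries of $D\Pi_p\bU$ sum to $p$. Some neighbouring pair therefore has variogram value $\gamma\le p/(d-1)$. For this pair, an $\eps$-approximation requires
$$
\eps\,\Phi(1/2)\ge\Phi(1/2)-\Phi(\sqrt\gamma/2)\ge\Phi'(1/2)(1-\sqrt\gamma)/2 .
$$
This gives $1-\sqrt\gamma\le4\eps$, so $\gamma\ge1-8\eps$.
\end{proof}

For Theorem~\ref{thm:long}, we replace independent variables by random shifts of a few fixed vectors. Small sample spaces that imitate product measures on rectangles go back to \cite{EGLNV1998}. We need a relative error and this particular structure.

\begin{lemma}\label{lem:shift}
Let $Q\ge2$ be an integer, $\gamma\in(0,1)$ and $H=\lceil4\gamma^{-2}[1+\log\{d(Q+1)\}]\rceil$. There are $h_{aj}\in\{0,\ldots,Q-1\}$, $a\le H$, $j\le d$, with the following property. Let $(A,B)$ be uniform on $\{1,\ldots,H\}\times\{0,\ldots,Q-1\}$, and put $\tilde\beta_j=(h_{Aj}+B)\bmod Q$. Then, for all $\mathbf{t}\in\{0,1/Q,\ldots,1\}^d$,
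$$
\Big|\pr(\tilde\beta_j\ge Qt_j\text{ for all }j)-\prod_j(1-t_j)\Big|\le\gamma\|\mathbf{t}\|_1 .
$$
\end{lemma}

\begin{proof}
Choose the $h_{aj}$ independently and uniformly. Given $\mathbf{t}$, order the indices as $j_1,\ldots,j_d$ so that $t_{(i)}:=t_{j_i}$ is non-increasing. Let $\rho_s$ be the probability over $(A,B)$ that $\tilde\beta_{j_i}\ge Qt_{(i)}$ for all $i<2^s$, $i\le d$. Thus $\rho_0=1$. For $2^s\le d$, put
$$
D_s=\rho_{s+1}-\rho_s\prod_{2^s\le i<2^{s+1},\ i\le d}(1-t_{(i)}).
$$
Condition on the $h_{aj_i}$ with $i<2^s$. Then $D_s$ has mean zero. It is a function of at most $H2^s$ independent variables, each of which changes it by at most $t_{(2^s)}/H$. The bounded differences inequality gives
$$
\pr\{|D_s|>\gamma2^{s-1}t_{(2^s)}\}\le2\exp(-\gamma^2H2^{s-1}).
$$
This event depends on $\mathbf{t}$ only through the pairs $(j_i,t_{(i)})$ with $i<2^{s+1}$. There are at most $\{d(Q+1)\}^{2^{s+1}}$ choices of these. The union over all $s$ and $\mathbf{t}$ therefore has probability at most $\sum_{s\ge0}2\exp(-2^{s+1})<1$.

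Outside this union, the difference in the statement is at most
$$
\sum_s|D_s|\le\gamma\sum_s2^{s-1}t_{(2^s)}\le\gamma\|\mathbf{t}\|_1 ,
$$
where the last step uses the ordering of the $t_{(i)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
By Lemma~\ref{lem:basic}(i) and (ii), it suffices to find $\eps/3$-approximations for $\mathbf{G}$ and $\mathbf{V}$ separately and to add them independently to $\mathbf{F}$. We use two standard forms of the lemma of \cite{JL1984}. For $\delta\in(0,1)$, any $N\ge2$ Euclidean vectors can be mapped into $C\delta^{-2}\log N$ dimensions so that squared distances are multiplied by factors in $[1,1+\delta]$. They can also be mapped into that many dimensions so that each inner product $\langle\mathbf{a},\mathbf{b}\rangle$ changes by at most $\delta|\mathbf{a}||\mathbf{b}|$.

\medskip\noindent{\it The Gaussian part.} Write $\ell_\Gamma$ for the H\"usler--Reiss model with variogram $\Gamma_{ij}=|\mathbf{v}_i-\mathbf{v}_j|^2$. If $\Gamma\le\Gamma'$ entrywise, then $\ell_\Gamma\le\ell_{\Gamma'}$. This follows from Slepian's inequality for the defining Gaussian arrays; see \cite{CS2024}. We show that also
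\begin{equation}\label{eq:scale}
\ell_{t\Gamma}(\bx)\le d^{\,t-1}\ell_\Gamma(\bx),\quad t\ge1 .
\end{equation}

Take $\bx>\mathbf0$, a standard Gaussian vector $\mathbf{Z}$, and
$$
\psi(\mathbf{z})=\max_j\{\log x_j+\langle\mathbf{v}_j,\mathbf{z}\rangle-|\mathbf{v}_j|^2/2\},\qquad g_t(\mathbf{z})=t\psi(\mathbf{z}/\sqrt t).
$$
Then $\ell_{t\Gamma}(\bx^t)=\E e^{g_t(\mathbf{Z})}$. The function $t^{-1}\log\E e^{g_t}$ is non-increasing. This is a case of strong hypercontractivity \citep{GKL2010}, and we recall the argument. Approximating the maximum uniformly by log-sum-exp functions, we may take $\psi$ smooth, convex and Lipschitz. Differentiation gives
$$
t^2\,\E e^{g_t}\,\frac{d}{dt}\big(t^{-1}\log\E e^{g_t}\big)=\big\{\E(g_te^{g_t})-\E e^{g_t}\log\E e^{g_t}\big\}-\tfrac12\E\big(\langle\mathbf{Z},\nabla g_t\rangle e^{g_t}\big).
$$
The Gaussian logarithmic Sobolev inequality bounds the term in braces by $\frac12\E(|\nabla g_t|^2e^{g_t})$. Integration by parts shows that the last expectation equals $\E\{(|\nabla g_t|^2+\operatorname{tr}\nabla^2g_t)e^{g_t}\}$. By convexity the derivative is non-positive.

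Combining this monotonicity with H\"older's inequality,
$$
\ell_{t\Gamma}(\bx)\le\ell_\Gamma(\bx^{1/t})^t\le\ell_\Gamma(\bx)\,\ell_\Gamma(\one)^{t-1},
$$
which proves \eqref{eq:scale}.

Now take $\delta=\eps/(2\log d)$. There is a variogram $\Gamma'$ of points in $C\eps^{-2}(\log d)^3$ dimensions with $\Gamma\le\Gamma'\le(1+\delta)\Gamma$. It satisfies $\ell_\Gamma\le\ell_{\Gamma'}\le e^{\eps/2}\ell_\Gamma\le(1+\eps)\ell_\Gamma$. This proves the second assertion of the theorem.

\medskip\noindent{\it The independent part.} Let $\ell=\ell_{\mathbf{V}}$ and let $\eta$ be a small universal multiple of $\eps$. We may assume $\eta\ge1/d$, since otherwise the claimed bound exceeds $d$. We make three approximations, each with relative error at most $C\eta$.

{\it Step 1: discretization.} Represent $e^{V_j}/\E e^{V_j}$ as $w_j(\xi_j)$, where the $\xi_j$ are independent and uniform on $(0,1)$ and $w_j$ is non-increasing. Choose $Q=2^m\in[d/\eta,2d/\eta)$. Let $\bar w_j(b)\le Q$ be the average of $w_j$ over the cell $(b/Q,(b+1)/Q)$, and put $\beta_j=\lfloor Q\xi_j\rfloor$.

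Replace $w_j(\xi_j)$ by $\bar w_j(\beta_j)$, one index at a time. By Jensen's inequality the expected maximum does not increase. Condition on the maximum $M$ of the other terms. Averaging has no effect on cells where $x_jw_j-M$ keeps one sign. There is at most one other cell, and on it the loss is at most $M/Q$. Since $\E M\le\ell(\bx)$, the total loss is at most $d\,\ell(\bx)/Q\le\eta\,\ell(\bx)$.

{\it Step 2: shifts.} Put $L=\log(1/\eta)$ and apply Lemma~\ref{lem:shift} with $\gamma=\eta/(L+2)$. Let $\pi(\mathbf{t})$ be the probability that $\beta_j<Qt_j$ for some $j$, and define $\tilde\pi(\mathbf{t})$ in the same way from the $\tilde\beta_j$.

With $\tau=\|\mathbf{t}\|_1$, we have $\pi\ge1-e^{-\tau}\ge\tau/(1+\tau)$. So $|\tilde\pi-\pi|\le\eta\pi$ if $\tau\le L+1$. If $\tau>L+1$, decrease $\mathbf{t}$ until its sum lies in $[L,L+1]$. Monotonicity then shows that both probabilities lie in $[(1-\eta)^2,1]$. In all cases $|\tilde\pi-\pi|\le C\eta\pi$.

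Each event $\{\max_jx_j\bar w_j(\beta_j)>y\}$ has the form used to define $\pi$. Integrating over $y$ shows that replacing the $\beta_j$ by the $\tilde\beta_j$ causes a relative error of at most $C\eta$.

{\it Step 3: reduction of rank.} Put
$$
y_j(a,b)=\log[\bar w_j\{(h_{aj}+b)\bmod Q\}+\eta].
$$
The added $\eta$ changes the expected maximum by at most $\eta\max(\bx)\le\eta\,\ell(\bx)$. Let $\Lambda=\log(2Q/\eta)$. The function $b\mapsto y_j(a,b)$ is a cyclic shift of a monotone function. It is bounded in absolute value by $\Lambda$ and has total variation at most $2\Lambda$.

Expand this function in the constant and the Haar functions with values $\pm1$ on the halves of each dyadic interval. A Haar coefficient is at most half the variation on its interval in absolute value. So the absolute coefficients sum to at most $\Lambda$ on each of the $m$ levels. At any $b$, exactly one Haar function per level is nonzero. Concatenating the expansions over $a$ gives
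$$
y_j(a,b)=\langle\boldsymbol\alpha_j,\mathbf{z}_{ab}\rangle,\qquad|\boldsymbol\alpha_j|^2\le H(m+1)\Lambda^2,\qquad|\mathbf{z}_{ab}|^2=m+1 .
$$

We now use the usual passage from a factorization to approximate rank; see \cite{ALSV2013}. Apply the inner product form of the Johnson--Lindenstrauss lemma with $\delta=\eta/\{\sqrt H(m+1)\Lambda\}$. It gives $\boldsymbol\alpha_j',\mathbf{z}_{ab}'\in\R^p$ with $|\langle\boldsymbol\alpha_j',\mathbf{z}_{ab}'\rangle-y_j(a,b)|\le\eta$ and
$$
p\le C\eta^{-2}H(m+1)^2\Lambda^2\log(d+HQ)\le C\eta^{-4}L^2(\log d)^6\le C\eta^{-5}(\log d)^6 .
$$
The random vector $\mathbf{V}'=(\langle\boldsymbol\alpha_j',\mathbf{z}_{AB}'\rangle)_j$ has dimension at most $p$. The three steps give $|\E\max(\bx e^{\mathbf{V}'})-\ell(\bx)|\le C\eta\,\ell(\bx)$ for all $\bx$. In particular $|\E e^{V_j'}-1|\le C\eta$, so $\ell_{\mathbf{V}'}$ is a $C\eta$-approximation of $\ell$.
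\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
Let $W_j=e^{V_j}/\E e^{V_j}$ and $\delta=1-\chi_{12}>0$. Choose $a\ge1$ with $\E(W_2-aW_1)_+\le\delta/4$, and put $\eps_0=\delta/(4a+12)$. Let a profile of dimension $p$ give an $\eps_0$-approximation. By \eqref{eq:half}, for distinct $i,j\ge2$,
$$
\tilde\mu\{H_j(1)\setminus H_1(a)\}\le\delta/4+\eps_0(a+1),\qquad\tilde\mu\{H_i(1)\triangle H_j(1)\}\ge2\delta-4\eps_0 .
$$
Each symmetric difference therefore has mass at least $\delta$ inside $H_1(a)$, a set of mass $a$.

Draw $N=\lceil2a\delta^{-1}\log d\rceil$ independent points from the normalized restriction of $\tilde\mu$ to $H_1(a)$. A given symmetric difference is missed with probability at most $d^{-2}$. Hence, for some realization, the $d-1$ sets $H_j(1)$, $j\ge2$, have distinct traces on these points.

Half-spaces in $\R^{p+1}$ have Vapnik--Chervonenkis dimension $p+2$. By Sauer's lemma, either $p+2>N$ or $d-1\le\{eN/(p+2)\}^{p+2}$. In the second case, $y=(p+2)/N$ satisfies $y\log(e/y)\ge\log(d-1)/N$, and the right side is bounded away from zero for $d\ge3$. In both cases $p+2\ge c_0\log d$.
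\end{proof}

\end{document}
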